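# A Short Proof of the Existence and Approximation of Black–White Optimal Stokes Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of the potential power of a Stokes flow in a bounded connected Lipschitz domain in two or three dimensions, with prescribed boundary velocities and an upper bound on the volume of fluid. Evgrafov (*Appl. Math. Optim.*, vol. 52, pp. 263–277, 2005) proved that this problem has pure solid–fluid solutions. He also proved that globally optimal mixtures of two porous materials approach such solutions along subsequences, when the two permeabilities tend to zero and infinity subject to one inequality between them.

We derive both theorems, under the original hypotheses, from one elementary estimate. It bounds the limiting $L^1$-distance between the controls and the characteristic function of the flow region by the volume that this region leaves unused. The proof needs no weak\* compactness, no semicontinuity theory for the porous dissipation, and no perturbation theory. It also upgrades the convergence of the velocities from weak to strong in $H^1$.

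**Key Words.** Topology optimization, Stokes flow, Porous materials, Volume constraint.

**AMS Classification.** 49J20, 49J45, 76D55.

## 1. Introduction

Topology optimization of a flow domain asks where to put impermeable walls, but computations usually replace both the walls and the free fluid by porous materials. Borrvall and Petersson [BP] introduced this model for minimizing the power of a Stokes flow. To justify it, one must show that the problem with true walls has a solution, and that optimal porous designs lead to one as the two materials become extreme.

Evgrafov [Ev] settled both questions, in his Theorems 4.1 and 6.3. His existence proof takes weak\* limits of the controls, and uses the joint convexity of $(\rho,\mathbf u)\mapsto|\mathbf u|^2/\rho$ with a semicontinuity result from [ET]. His convergence proof also represents the controls through superlevel sets of the speed and views them as solutions of auxiliary linear programs. It passes to the limit in these programs by a stability theorem from [BS], and obtains strong convergence from a result of Petersson [Pe]. To our knowledge, no other proof of the convergence theorem has been published.

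Related limits have been studied since. Garcke and Hecht [GH] pass from porous to impermeable walls in the presence of a Ginzburg–Landau term, which makes the controls compact and leaves a perimeter in the limit problem. For scalar eigenvalue problems, approximations of optimal shapes by large potentials or weights appear in [BBO] and [MPV]. Free boundary problems involving the measure of $\{\mathbf u\ne0\}$ go back to Alt and Caffarelli [AC] in the scalar case (see also [Ve]). The regularity of their divergence-free version is studied in [DHN].

In this paper we never take a weak limit of the controls to prove either theorem. For a sequence of controls $\rho_k$ and flows $\mathbf u_k$, the only information we keep about the porous material is that $\int_\Omega(1-\rho_k)|\mathbf u_k|^2\to0$. If $\mathbf u_k\to\mathbf u$ in $L^2$ and $m$ is the permitted volume, this alone gives

$$\limsup_{k\to\infty}\|\rho_k-\chi_{\{\mathbf u\neq0\}}\|_{L^1}\le m-|\{\mathbf u\ne0\}|.$$

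The left side is non-negative, so the limit flow obeys the volume constraint. If the right side vanishes, the controls converge strongly. Thus one inequality replaces all the tools listed above.

The ingredients of this estimate are classical. Controlling the support of a limit through almost everywhere convergence is the usual device for the Alt–Caffarelli problem. The identity $|\rho-\chi|=\rho+\chi-2\rho\chi$ is the usual reason why weak convergence of densities to a characteristic function is strong. For existence alone, our argument amounts to the classical scalar one, and we claim no advantage over that. The further simplification is that, applied to densities instead of sets, the same few lines also prove the convergence theorem.

The paper is arranged as follows. Section 2 states the problems and the three standard facts we use. Sections 3 and 4 prove the existence and convergence theorems; the complete argument runs from Lemma 3.1 to Theorem 4.1. Section 4 goes on to treat the penalty method of [Ev] and the condition for strong convergence of the controls. Section 5 verifies that the porous problems have solutions, and Section 6 concludes.

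## 2. Prerequisites

### 2.1. *Notation*

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected domain with Lipschitz boundary $\Gamma$. We fix a force $\mathbf f\in L^2(\Omega)$, boundary velocities $\mathbf g\in H^{1/2}(\Gamma)$ with $\int_\Gamma\mathbf g\cdot\mathbf n=0$, and a volume fraction $0<\gamma<1$. Put $m=\gamma|\Omega|$. The flows and controls range over

$$\mathcal U_{\rm div}=\{\mathbf u\in H^1(\Omega)\mid \operatorname{div}\mathbf u=0,\ \operatorname{tr}\mathbf u=\mathbf g\},$$

$$\mathcal H=\Big\{\rho\in L^\infty(\Omega)\ \Big|\ 0\le\rho\le1,\ \int_\Omega\rho\le m\Big\}.$$

A control is *black–white* if it takes only the values $0$ (solid) and $1$ (fluid). We write $\chi_E$ for the characteristic function of $E$. Subsets of $\Omega$ are measurable and are compared up to null sets.

The flow region of $\mathbf u$ is $N(\mathbf u)=\{\mathbf u\neq0\}$. As in [Ev], $\Omega(\mathbf u)$ denotes any set of measure $m$ on which the speed is largest:

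$$\{|\mathbf u|>c\}\subset\Omega(\mathbf u)\subset\{|\mathbf u|\ge c\}\quad\text{for some }c\ge0.$$

If $|N(\mathbf u)|\le m$, then $N(\mathbf u)\subset\Omega(\mathbf u)$. This is immediate when $c=0$. When $c>0$, we have $\Omega(\mathbf u)\subset N(\mathbf u)$, and the measures force equality.

### 2.2. *Optimization Problems*

Let $\alpha(t)=t^{-1}-1$, with $\alpha(0)=\infty$ and $\infty\cdot0=0$, and define

$$\mathcal J^{\mathcal S}(\mathbf u)=\frac12\int_\Omega|\nabla\mathbf u|^2-\int_\Omega\mathbf f\cdot\mathbf u,\qquad \mathcal J^{\mathcal D}(\rho,\mathbf u)=\frac12\int_\Omega\alpha(\rho)|\mathbf u|^2.$$

The problem with true walls is

$$\min_{(\rho,\mathbf u)\in\mathcal H\times\mathcal U_{\rm div}}\mathcal J^{\mathcal S}(\mathbf u)\quad\text{s.t.}\quad\mathcal J^{\mathcal D}(\rho,\mathbf u)=0. \tag{1}$$

We denote its infimum by $J^*$. The constraint says that $\rho=1$ on $N(\mathbf u)$. Hence every feasible pair has $|N(\mathbf u)|\le m$. Conversely, for $\mathbf u\in\mathcal U_{\rm div}$ the pair $(\chi_E,\mathbf u)$ is feasible whenever $N(\mathbf u)\subset E$ and $|E|\le m$.

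For the two-material approximation, take inverse permeabilities $0<\underline\alpha_k<\overline\alpha_k<\infty$ with $\underline\alpha_k\to0$ and $\overline\alpha_k\to\infty$. Set $\underline\rho_k=(1+\overline\alpha_k)^{-1}$ and $\overline\rho_k=(1+\underline\alpha_k)^{-1}$. We keep the standing assumption of [Ev, Section 6],

$$\gamma\overline\rho_k+(1-\gamma)\underline\rho_k\le\gamma. \tag{2}$$

Let $\alpha_k$ be the affine function with $\alpha_k(\underline\rho_k)=\overline\alpha_k$ and $\alpha_k(\overline\rho_k)=\underline\alpha_k$, and let $\mathcal H_k=\{\rho\in\mathcal H\mid\underline\rho_k\le\rho\le\overline\rho_k\}$. The sizing problem is

$$\min_{(\rho,\mathbf u)\in\mathcal H_k\times\mathcal U_{\rm div}}\ \mathcal J^{\mathcal S}(\mathbf u)+\frac12\int_\Omega\alpha_k(\rho)|\mathbf u|^2. \tag{3}$$

Controls taking only the values $\underline\rho_k$ and $\overline\rho_k$ are called *dark-grey–light-grey*. Finally, the penalized problem with parameter $\mu>0$ is

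$$\min_{(\rho,\mathbf u)\in\mathcal H\times\mathcal U_{\rm div}}\ \mathcal J^{\mathcal S}(\mathbf u)+\mu\,\mathcal J^{\mathcal D}(\rho,\mathbf u). \tag{4}$$

"Optimal" always means globally optimal.

### 2.3. *Standard Facts*

Besides elementary measure theory, the two main proofs use only the following.

**(F1)** The set $\mathcal U_{\rm div}$ is weakly closed in $H^1(\Omega)$, and $\mathcal J^{\mathcal S}$ is weakly lower semicontinuous. By Friedrichs' inequality, there are $c_0,C_0>0$ such that $\mathcal J^{\mathcal S}(\mathbf u)\ge c_0\|\mathbf u\|_{H^1}^2-C_0$ on $\mathcal U_{\rm div}$.

**(F2)** A bounded sequence in $H^1(\Omega)$ has a weakly convergent subsequence, and weak convergence in $H^1(\Omega)$ implies strong convergence in $L^2(\Omega)$ (Rellich's theorem).

**(F3)** On a bounded connected Lipschitz domain, every $H^{1/2}$ boundary field with zero total flux is the trace of a divergence-free $H^1$ field [GR, Chapter I, Lemma 2.2].

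## 3. Existence of Black–White Solutions

We begin with two lemmas. The first shows that (1) is feasible, by the same idea as in [Ev]: we remove an interior obstacle.

**Lemma 3.1.** *The value $J^*$ is finite.*

*Proof.* By (F1), $J^*>-\infty$. Vitali's covering theorem gives finitely many disjoint closed balls in $\Omega$ whose complement $D$ in $\Omega$ has $|D|\le m$. The open set $D$ has a Lipschitz boundary. It is connected, because $d\ge2$ allows any path to be diverted around each ball along a slightly larger sphere.

Apply (F3) in $D$, with data $\mathbf g$ on $\Gamma$ and zero on the spheres. Extending the result by zero gives $\mathbf v\in\mathcal U_{\rm div}$ with $N(\mathbf v)\subset D$, so $(\chi_D,\mathbf v)$ is feasible. □

The second lemma is the estimate on which both theorems rest.

**Lemma 3.2.** *Let $\rho_k\in\mathcal H$, let $\mathbf u_k\to\mathbf u$ in $L^2(\Omega)$, and suppose that $\int_\Omega(1-\rho_k)|\mathbf u_k|^2\to0$. Then*

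$$\limsup_{k\to\infty}\|\rho_k-\chi_{N(\mathbf u)}\|_{L^1}\le m-|N(\mathbf u)|. \tag{5}$$

*Proof.* Write $N=N(\mathbf u)$. Pass to a subsequence along which the upper limit is a limit, and along which $\mathbf u_k\to\mathbf u$ and $(1-\rho_k)|\mathbf u_k|^2\to0$ almost everywhere. Then $\rho_k\to1$ almost everywhere in $N$, so $\int_N\rho_k\to|N|$ by bounded convergence. Since $|\rho_k-\chi_N|=\rho_k+\chi_N-2\rho_k\chi_N$,

$$\|\rho_k-\chi_N\|_{L^1}\le m+|N|-2\int_N\rho_k\ \longrightarrow\ m-|N|.\qquad\square$$

**Theorem 3.3** (Limits of Almost Optimal Designs). *Let $\{(\rho_k,\mathbf u_k)\}\subset\mathcal H\times\mathcal U_{\rm div}$ satisfy*

$$\limsup_{k\to\infty}\mathcal J^{\mathcal S}(\mathbf u_k)\le J^*,\qquad\int_\Omega(1-\rho_k)|\mathbf u_k|^2\to0. \tag{6}$$

*Then $\{\mathbf u_k\}$ has a weak limit point in $H^1(\Omega)$. For every such point $\mathbf u$, and along every subsequence converging weakly to it:*

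(i) *$|N(\mathbf u)|\le m$, and $(\chi_E,\mathbf u)$ is optimal in* (1) *for every $E\supset N(\mathbf u)$ with $|E|\le m$, in particular for $E=N(\mathbf u)$ and $E=\Omega(\mathbf u)$;*

(ii) *$\mathbf u_k\to\mathbf u$ strongly in $H^1(\Omega)$;*

(iii) *if $|N(\mathbf u)|=m$, then $\rho_k\to\chi_{N(\mathbf u)}=\chi_{\Omega(\mathbf u)}$ strongly in $L^1(\Omega)$.*

*Proof.* By Lemma 3.1 and (F1), the sequence $\{\mathbf u_k\}$ is bounded in $H^1(\Omega)$, so it has weak limit points. Restrict to a subsequence converging weakly to one of them, $\mathbf u\in\mathcal U_{\rm div}$. By (F2), Lemma 3.2 applies, and (5) gives both $|N(\mathbf u)|\le m$ and (iii).

The pairs $(\chi_E,\mathbf u)$ in (i) are feasible, whence

$$J^*\le\mathcal J^{\mathcal S}(\mathbf u)\le\liminf_{k\to\infty}\mathcal J^{\mathcal S}(\mathbf u_k)\le\limsup_{k\to\infty}\mathcal J^{\mathcal S}(\mathbf u_k)\le J^*.$$

This proves (i). It also shows that $\|\nabla\mathbf u_k\|_{L^2}\to\|\nabla\mathbf u\|_{L^2}$, which together with weak convergence gives (ii). □

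**Corollary 3.4** (Existence of 0–1 Solutions; Theorem 4.1 of [Ev]). *Problem* (1) *has an optimal solution with a black–white control.*

*Proof.* Every minimizing sequence of (1) satisfies (6), the integrals being zero. Apply Theorem 3.3(i). □

## 4. Black–White Solutions as Limits of Porous Ones

It remains to check (6) for the approximating problems. The next theorem contains Theorem 6.3 of [Ev]. As in the proof given there, convergence of the controls refers to the subsequence that defines the limit flow. We do not need the controls to be two-valued.

**Theorem 4.1** (Convergence of the Sizing Approximations). *Assume* (2), *and let $(\rho_k,\mathbf u_k)$ be any optimal solution to* (3), *$k=1,2,\dots$. Then all the conclusions of Theorem* 3.3 *hold. In particular, $\{\mathbf u_k\}$ has a weak limit point, and every such point $\mathbf u$ gives an optimal solution $(\chi_{\Omega(\mathbf u)},\mathbf u)$ to* (1). *If $|N(\mathbf u)|=\gamma|\Omega|$, the corresponding controls converge to $\chi_{\Omega(\mathbf u)}$ in $L^1(\Omega)$.*

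*Proof.* Let $\mathbf v$ be an optimal flow in (1). The control equal to $\overline\rho_k$ on $N(\mathbf v)$ and to $\underline\rho_k$ elsewhere belongs to $\mathcal H_k$, by (2) and $|N(\mathbf v)|\le m$. Comparing with this control and the flow $\mathbf v$, we get

$$\mathcal J^{\mathcal S}(\mathbf u_k)+\frac12\int_\Omega\alpha_k(\rho_k)|\mathbf u_k|^2\le J^*+\frac12\underline\alpha_k\|\mathbf v\|_{L^2}^2.$$

This gives the first condition in (6). By (F1), it also bounds $\int_\Omega|\mathbf u_k|^2$ and $\int_\Omega\alpha_k(\rho_k)|\mathbf u_k|^2$ by a constant $C$ independent of $k$. Next,

$$1-t\le\underline\alpha_k+\frac{\alpha_k(t)}{\overline\alpha_k}\qquad\text{for }\underline\rho_k\le t\le\overline\rho_k.$$

Indeed, both sides are affine in $t$. At $t=\underline\rho_k$ the right side exceeds $1$, and at $t=\overline\rho_k$ the left side is $\underline\alpha_k/(1+\underline\alpha_k)$. Therefore

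$$\int_\Omega(1-\rho_k)|\mathbf u_k|^2\le C\big(\underline\alpha_k+\overline\alpha_k^{\,-1}\big)\to0,$$

and Theorem 3.3 applies. □

The penalty method of [Ev, Section 5] is handled in the same way.

**Proposition 4.2** (Increasing the Viscosity). *Let $\mu_k\to\infty$, and let $(\rho_k,\mathbf u_k)$ be optimal in* (4) *with $\mu=\mu_k$. Then all the conclusions of Theorem* 3.3 *hold.*

*Proof.* Comparison with a solution to (1) gives $\mathcal J^{\mathcal S}(\mathbf u_k)+\mu_k\mathcal J^{\mathcal D}(\rho_k,\mathbf u_k)\le J^*$. Since $1-t\le\alpha(t)$, (F1) yields $\int_\Omega(1-\rho_k)|\mathbf u_k|^2\le2(J^*+C_0)/\mu_k$. Hence (6) holds. □

The proof of Lemma 3.2 also shows that every weak\* $\times$ weak limit point $(\rho,\mathbf u)$ of these sequences has $\rho=1$ on $N(\mathbf u)$. Such a pair is therefore optimal in (1).

We turn to the condition $|N(\mathbf u)|=m$. Whether the volume constraint always binds is left open in [Ev, Section 6]. It does not when $\mathbf f=0$ and $\mathbf g=0$, since the optimal flow is then zero. For a flow driven by the boundary alone it does, by a local variation argument familiar from scalar problems (see [Br] on saturation of the volume constraint).

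**Proposition 4.3.** *If $\mathbf f=0$ and $\mathbf g\neq0$, then every optimal flow $\mathbf u$ in* (1) *satisfies $|N(\mathbf u)|=m$.*

*Proof.* Suppose that $|N(\mathbf u)|<m$, and let $B\subset\Omega$ be a ball with $|B|\le m-|N(\mathbf u)|$. For $\psi\in C_c^\infty(B)$, the field $\boldsymbol\phi=(\partial_j\psi)\mathbf e_i-(\partial_i\psi)\mathbf e_j$ is divergence-free, and $|N(\mathbf u+t\boldsymbol\phi)|\le m$ for all real $t$. Optimality gives $\int_\Omega\nabla\mathbf u\cdot\nabla\boldsymbol\phi=0$, that is,

$$\Delta(\partial_ju_i-\partial_iu_j)=0\quad\text{in the sense of distributions in }B.$$

Applying $\partial_j$, summing over $j$, and using $\operatorname{div}\mathbf u=0$, we find $\Delta^2u_i=0$ in $B$. Such balls cover $\Omega$, so $\mathbf u$ is biharmonic, and hence real-analytic, in $\Omega$. It vanishes on a set of positive measure and $\Omega$ is connected, so $\mathbf u\equiv0$. This contradicts $\mathbf g\neq0$. □

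## 5. Solvability of the Porous Problems

The results of Section 4 concern given optimal solutions to (3) and (4). Their existence is known from [BP, Corollary 3.1] and [Ev, Theorem 3.3 and Section 5]. For completeness we give a direct proof, in which the control is read off from the limit flow. Its first case is the bathtub principle [LL, Theorem 1.14]. The truncation in its second case is familiar from the theory of the $k$-support norm [MPS].

**Proposition 5.1.** *Under* (2), *problem* (3) *has a dark-grey–light-grey optimal solution. Problem* (4) *has an optimal solution for every $\mu>0$.*

*Proof.* Both infima are finite, by (F1) and the comparison pairs used in Section 4. For either problem, take a minimizing sequence $(\sigma_n,\mathbf v_n)$. By (F1) and (F2), we may assume that $\mathbf v_n\to\mathbf v\in\mathcal U_{\rm div}$ weakly in $H^1$ and strongly in $L^2$. It suffices to find an admissible $\sigma$ such that the porous term at $(\sigma,\mathbf v)$ is at most the lower limit of the porous terms at $(\sigma_n,\mathbf v_n)$.

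*Problem* (3). Since $\alpha_k$ is bounded on $[\underline\rho_k,\overline\rho_k]$, replacing $\mathbf v_n$ by $\mathbf v$ changes the porous term by $o(1)$. Since $\alpha_k$ is affine and decreasing, we only need a dark-grey–light-grey $\sigma$ maximizing $\int_\Omega\sigma|\mathbf v|^2$ over $\mathcal H_k$.

If $\overline\rho_k\le\gamma$, take $\sigma\equiv\overline\rho_k$. Otherwise $\underline\rho_k<\gamma<\overline\rho_k$ by (2). Choose $c\ge0$ and a set $E$ with $\{|\mathbf v|>c\}\subset E\subset\{|\mathbf v|\ge c\}$ such that $\sigma=\underline\rho_k+(\overline\rho_k-\underline\rho_k)\chi_E$ has integral $m$. For every $\tau\in\mathcal H_k$ we have $(\sigma-\tau)(|\mathbf v|^2-c^2)\ge0$ pointwise, and so

$$\int_\Omega(\sigma-\tau)|\mathbf v|^2\ge c^2\int_\Omega(\sigma-\tau)\ge0.$$

*Problem* (4). If $|N(\mathbf v)|\le m$, take $\sigma=\chi_{N(\mathbf v)}$. Otherwise, by continuity, there is $\lambda>0$ such that $\sigma=\min\{1,|\mathbf v|/\lambda\}$ has integral $m$. For $s\ge0$,

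$$h(s):=\min_{0\le t\le1}\big(\alpha(t)s^2+\lambda^2t\big)=\lambda^2-\big(\max\{\lambda-s,0\}\big)^2,$$

and the minimum is attained at $t=\min\{1,s/\lambda\}$. The function $h$ is Lipschitz, so

$$\int_\Omega\alpha(\sigma_n)|\mathbf v_n|^2\ge\int_\Omega h(|\mathbf v_n|)-\lambda^2m\ \longrightarrow\ \int_\Omega h(|\mathbf v|)-\lambda^2m=\int_\Omega\alpha(\sigma)|\mathbf v|^2.\qquad\square$$

## 6. Conclusions and Further Research

The existence of black–white optimal Stokes flows and the subsequential convergence of both porous approximations follow from the single estimate (5). The material law enters only through the two conditions in (6), so another interpolation can be treated by checking these conditions.

Assumption (2) was needed in Theorem 4.1 only to make the comparison control admissible, and we have not tried to remove it. The argument gives no rate of convergence, and it does not cover the local minimizers that numerical methods usually find. Both questions deserve further study.
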